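# Deforming an Analytic Concave Objective for the Newton Method: Optimal Order and Expanding Basins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be an analytic function with negative definite Hessian and a unique critical point, its maximizer. Morita and Eguchi built from $2k$ derivatives of $f$ a new objective on which the Newton method has local order $k+2$. We build from $r\ge2$ derivatives an objective on which it has order $r+1$, and prove that no smooth rule preserving nondegenerate maxima does better. If the superlevel sets of $f$ are compact, our objectives tend, after normalization, to the Wald statistic, and the Newton method converges from every point of a given compact set once $r$ is large. Under the same condition, an explicit iteration containing no constant of $f$ attains order $r$ from $r$ derivatives, with a one-step error that is geometrically small in $r$ on compact sets.

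## 1. Introduction

We consider the maximization of $f$ under the following assumption.

(H) $f$ is real analytic on an open set $U\subset\mathbb R^d$, its Hessian $H_f$ is negative definite on $U$, and its only critical point is its maximizer $x^*$.

Write $N_g(x)=x-H_g(x)^{-1}\nabla g(x)$ for the Newton map of a function $g$. When $f$ is a log-likelihood, the likelihood ratio, Rao and Wald statistics for the hypothetical value $x$ are

$$\alpha(x)=2\{f(x^*)-f(x)\},\qquad \beta(x)=-{}^t\nabla f(x)H_f(x)^{-1}\nabla f(x),$$
$$\gamma(x)=-{}^t(x-x^*)H_f(x^*)(x-x^*).$$

Since $N_\gamma\equiv x^*$, it is desirable to imitate $\gamma$ by a function that can be evaluated without knowing $x^*$. Morita and Eguchi [10] put $\varphi(f)=-\beta/2$ and

$$f_1=\varphi(f),\qquad f_k=c_k\varphi(f_{k-1})+(1-c_k)f_{k-1}.$$

Their theorem gives order $k+2$ for $N_{f_k}$ near $x^*$; the coefficient should read $c_k=2/\{k(k+1)\}$ (Remark 1). They also announce that $f_k$ tends to the Wald function, but their argument concerns only the Taylor coefficients at $x^*$.

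By a *deformation of rank $r$* we mean a rule

$$F[f](x)=\Phi\bigl(x,f(x),Df(x),\dots,D^rf(x)\bigr),$$

where $\Phi$ is independent of $f$ and smooth on an open set containing all arguments with zero gradient and negative definite Hessian. The function $f_k$ has rank $2k$ and no smaller rank. We ask which order is attainable at a given rank, and on how large a set.

For one scalar equation, Gerlach [7] raised the order of the Newton method by modifying the equation. Among methods using $r$ derivatives of $f$ at one point, the maximal order is $r$ (Traub [13]). It is attained by the Chebyshev–Schröder iteration [12], which truncates the Taylor series of the Newton path; see also [2]. It is also attained by the regularized Taylor methods [1, 6, 11, 15]. These solve an optimization subproblem at each step, and their globally convergent versions use a Lipschitz constant or adaptive regularization. For the version without such devices, Ahmadi, Chaudhry and Zhang [1] show on examples that the basin can grow with the order. For roots of a polynomial in one variable, Kalantari [8] proved that the basins of a classical family approximate the Voronoi cells as the order grows.

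Our construction rests on a cancellation between the Wald and likelihood ratio statistics along the Newton path. This path $\xi=\xi(s,x)$ is defined by

$$\nabla f(\xi)=(1-s)\nabla f(x),\qquad \xi(0,x)=x.\tag{1.1}$$

Let $U_0$ be the set of $x$ for which it continues in $U$ up to $s=1$, so that $\xi(1,x)=x^*$. This is an open neighborhood of $x^*$. *It equals $U$ if all superlevel sets of $f$ are compact, in particular if $U=\mathbb R^d$.* The point $\xi$ is critical for the tilted function $z\mapsto f(z)-(1-s)\,{}^t\nabla f(x)z$, whose two statistics are

$$\alpha(s,x)=2\{f(\xi)-f(x)-(1-s)\,{}^t\nabla f(x)(\xi-x)\},$$
$$\gamma(s,x)=-{}^t(\xi-x)H_f(\xi)(\xi-x).$$

At $s=1$ they reduce to $\alpha(x)$ and $\gamma(x)$.

The Taylor series of these functions in $s$ may diverge at $s=1$. We sum them by conformal mapping, a classical device (see [4], and [3] for the summation of continuation series). For $a\in\mathbb C$ put

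$$\psi_a(w)=-a^{-1}\log(1-aw),\qquad w_a=(1-e^{-a})/a,$$

with $\psi_0(w)=w$ and $w_0=1$. For a power series $G(s)$ define

$$S_{n,a}G=\sum_{i=0}^n b_iw_a^i,\qquad\text{where } G(\psi_a(w))=\sum_{i\ge0}b_iw^i .$$

This is a linear combination of the first $n+1$ coefficients of $G$, with weights entire in $a$. We let the Rao statistic determine $a$. For $r\ge2$ and $t\ge0$ put $\kappa_r=(r+1)(r-2)/2$ and

$$F_{r,t}(x)=-\kappa_rf(x)-\tfrac12\,S_{r+1,\,t\beta(x)}\bigl\{\gamma(\cdot,x)+\kappa_r\alpha(\cdot,x)\bigr\}.\tag{1.2}$$

The first member $F_{2,0}$ is $f_1$.

**THEOREM 1.** *Assume* (H), *and put $E=F_{r,t}+\kappa_rf(x^*)+\gamma/2$.*

(a) *For all $r\ge2$ and $t\ge0$, $F_{r,t}$ is a deformation of rank $r$, analytic on $U$. As $x\to x^*$,*

$$E(x)=O(\|x-x^*\|^{r+2}),\qquad N_{F_{r,t}}(x)-x^*=O(\|x-x^*\|^{r+1}).$$

(b) *Let $K\subset U_0$ be a compact neighborhood of $x^*$. There is $C\ge1$, depending only on $f$ and $K$, with the following property. Let $r\ge2$, $t\ge C$ and*

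$$\varepsilon=r^2\exp(Ct-re^{-Ct}).$$

*Then $|E|$, $\|\nabla E\|$ and $\|H_E\|$ are at most $\varepsilon$ on $K$. If also $2Ct\varepsilon\le1$, the Newton iterates for $F_{r,t}$ from any $x_0\in K$ are defined, stay in $K$, converge to $x^*$, and satisfy*

$$\|x_{p+1}-x^*\|\le\varepsilon\,\min\{1,\;Ct\|x_p-x^*\|\}^{r+1}\qquad(p\ge0).$$

Thus rank $2k$ gives order $2k+1$ in place of $k+2$. For fixed $t\ge C$, the number $\varepsilon$ decreases geometrically as $r\to\infty$. The choice $t=\log\log r$ needs no knowledge of $f$. For every $K$ it meets both conditions in (b) when $r$ is large, and it gives $\varepsilon\le\exp\{-r/(\log r)^{C+1}\}$. Hence this single sequence of deformations tends to $-\gamma/2$ on $U_0$, up to additive constants, and its Newton basins exhaust $U_0$.

A Newton step for a deformation of rank $r$ uses $r+2$ derivatives, so Traub's bound leaves room for order $r+2$. That order never occurs for all $f$.

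**THEOREM 2.** *Let $d\ge1$ and $r\ge2$. Let $F$ be a deformation of rank $r$ such that, whenever* (H) *holds, $\nabla F[f](x^*)=0$ and $H_{F[f]}(x^*)$ is negative definite. Then there is a polynomial $f$, satisfying* (H) *on some $U$, for which $N_{F[f]}(x)-x^*$ is not $o(\|x-x^*\|^{r+1})$.*

Traub's bound is reached if we apply the summation to the path itself. Put

$$Y_{r,t}(x)=S_{r-1,\,t\beta(x)}\,\xi(\cdot,x),\qquad \tau_{r,q}=\exp(q^2-re^{-q^2}).$$

The case $t=0$ is the Chebyshev–Schröder iteration. We select $t$ by the comparison principle of Lepski [9]. Let $\hat q$ be the least $q\in\{1,\dots,r\}$ such that

$$\|Y_{r,q}(x)-Y_{r,q'}(x)\|\le2\tau_{r,q'}\quad\text{for all integers } q<q'\le r,\tag{1.3}$$

and put $X_r(x)=Y_{r,\hat q}(x)$.

**THEOREM 3.** *Assume* (H). *The point $X_r(x)$ depends only on $x$ and on the derivatives of $f$ at $x$ of order at most $r$. For every compact neighborhood $K\subset U_0$ of $x^*$ there are $\theta\in(0,1)$, $C$ and $r_0$ such that*

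$$\|X_r(x)-x^*\|\le\min\{\theta,\;C\|x-x^*\|\}^{r}\qquad(x\in K,\ r\ge r_0).$$

*For $r\ge r_0$ the iteration $x_{p+1}=X_r(x_p)$ converges to $x^*$ from every $x_0\in K$.*

This iteration has the same order as the methods of [1, 6, 15], with no subproblem, line search or Lipschitz constant. In addition, a single step is geometrically accurate in $r$ on all of $K$. We know of no earlier method with this property for every $f$ satisfying (H), and the geometric form of the rate is best possible (Remark 2).

The proofs occupy Section 2. An example is worked out in Section 3, and Section 4 examines the hypotheses.

## 2. Proof of Theorems

Throughout, $G$ stands for any of $\xi(s,x)$, $\alpha(s,x)$, $\gamma(s,x)$, and $G_j$ for its coefficient of $s^j$. For $x\in U_0$ we put

$$\Delta_{n,t}G(x)=S_{n,\,t\beta(x)}G(\cdot,x)-G(1,x).$$

Equation (1.1) is equivalent to $\partial_s\xi=-H_f(\xi)^{-1}\nabla f(x)$ with $\xi(0,x)=x$. By analytic dependence on initial data and parameters, $U_0$ is open and $G$ is analytic near $[0,1]\times U_0$. Moreover

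$$\partial_sf(\xi)=-(1-s)\,{}^t\nabla f(x)H_f(\xi)^{-1}\nabla f(x)\ge0\qquad(0\le s\le1).$$

So the path remains in a superlevel set, and $U_0=U$ when these sets are compact. This is the case for $U=\mathbb R^d$, because $f$ is then strictly concave and has a maximizer.

**PROPOSITION 1.** *The coefficient $\xi_j$ $(j\ge1)$ is a polynomial in $H_f(x)^{-1}$ and $Df(x),\dots,D^{j+1}f(x)$. The coefficients $\alpha_m$ and $\gamma_m$ are polynomials in $H_f(x)^{-1}$ and $Df(x),\dots,D^mf(x)$. For $m\ge3$ the combination $\gamma_m+\frac12m(m-3)\alpha_m$ does not involve $D^mf(x)$.*

PROOF. Let $H=H_f(x)$ and $v=-H^{-1}\nabla f(x)$. Comparing coefficients in (1.1) gives $\xi_1=v$ and, for $j\ge2$,

$$H\xi_j=-\frac1{j!}D^{j+1}f(x)[v,\dots,v,\,\cdot\,]+\cdots,$$

where the omitted terms are polynomial in $\xi_1,\dots,\xi_{j-1}$ and $D^3f(x),\dots,D^jf(x)$. This proves the first assertion.

We have $\alpha_0=\alpha_1=\gamma_0=\gamma_1=0$ and $\alpha_2=\gamma_2=\beta(x)$. Let $m\ge3$ and $P=D^mf(x)[v,\dots,v]/m!$. Below, dots denote polynomials in $H^{-1}$ and derivatives of order less than $m$. By (1.1), $\partial_s\alpha=2\,{}^t\nabla f(x)(\xi-x)$, and therefore

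$$\alpha_m=-\frac2m\,{}^tvH\xi_{m-1}=2P+\cdots.$$

In $\gamma_m$ the tensor $D^mf(x)$ occurs in two places: in $-2\,{}^tvH\xi_{m-1}$, and in the coefficient of $s^{m-2}$ of $-{}^tvH_f(\xi)v$. Hence

$$\gamma_m=2mP-m(m-1)P+\cdots=-m(m-3)P+\cdots.\qquad\square$$

We use two elementary estimates. First,

$$|\psi_a(w)|\le\frac{|w|}{1-|aw|}\qquad(|aw|<1).\tag{2.1}$$

Second, let $|\operatorname{Im}a|<\pi$, so that $\psi_a(w_a)=1$. Let $|a|R<1$ and $|w_a|\le\theta R$ with $\theta<1$. If $g$ is holomorphic near $\psi_a(\{|w|\le R\})$ and bounded by $M$ on this set, Cauchy's inequality for $g\circ\psi_a$ gives

$$\|S_{n,a}g-g(1)\|\le\frac{M\theta^{n+1}}{1-\theta}.\tag{2.2}$$

**PROPOSITION 2.** *For every $T\ge0$ there are $\rho_0>0$ and $C$ such that*

$$\|\Delta_{n,t}G(x)\|\le(C\|x-x^*\|)^{n+1}$$

*for all $n\ge0$, $0\le t\le T$ and real $x$ with $\|x-x^*\|\le\rho_0$.*

PROOF. The function $G(\cdot,x^*)$ is constant, so we may assume $\rho=\|x-x^*\|>0$. Let $\chi$ be the holomorphic local inverse of $\nabla f$ with $\chi(0)=x^*$. Near $x^*$,

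$$\xi(s,x)=\chi\bigl((1-s)\nabla f(x)\bigr),\tag{2.3}$$

and $\|\nabla f(x)\|=O(\rho)$. Hence there are $c,M>0$ such that, for small $\rho$, $G(\cdot,x)$ is holomorphic and bounded by $M$ on $|s|\le2c/\rho$.

Put $a=t\beta(x)$ and $R=c/\rho$. Since $0\le a=O(\rho^2)$ uniformly for $t\le T$, we have $aR\le1/2$ and $|w_a|\le1\le R/2$ for small $\rho$. By (2.1), $|\psi_a(w)|\le2c/\rho$ on $|w|\le R$. Now (2.2) with $\theta=\rho/c$ gives the bound $2M(\rho/c)^{n+1}$. $\square$

Let $I_\delta=\{s\in\mathbb C:\operatorname{dist}(s,[0,1])<\delta\}$. The next estimate allows complex $a$, which will let us differentiate with respect to $x$.

**PROPOSITION 3.** *Let $A\ge0$, $\operatorname{dist}(a,[0,A])\le1/5$ and $\delta>\min\{12,\,3/|a|\}$. If $g$ is holomorphic and bounded by $M$ on $I_\delta$, then*

$$\|S_{n,a}g-g(1)\|\le2Me^{A}\exp\{-\tfrac12(n+1)e^{-A}\}.$$

PROOF. It suffices to verify the conditions of (2.2) with $\theta=1-e^{-A}/2$.

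Suppose $|a|\le1/4$, so that $\delta>12$. Take $R=3$. By (2.1), $|\psi_a(w)|\le12$ on $|w|\le R$. Also $|w_a|\le e^{1/4}<R/2\le\theta R$.

Suppose $|a|>1/4$, so that $\delta>3/|a|$. Choose $a_0\in[0,A]$ with $|a-a_0|\le1/5$, and put $u=e^{-a_0}$ and $R=(1-u/4)/|a|$. For $|w|\le R$ the number $\zeta=-\log(1-aw)$ satisfies

$$-\log2\le\operatorname{Re}\zeta\le a_0+\log4,\qquad|\operatorname{Im}\zeta|\le\pi/2.$$

Thus $\zeta$ lies within distance $2.1$ of $[0,a_0]$, and within distance $2.3$ of the segment from $0$ to $a$. Hence $\psi_a(w)=\zeta/a\in I_\delta$. Finally,

$$|1-e^{-a}|\le1-u+u(e^{1/5}-1)\le1-\frac{3u}4\le\Bigl(1-\frac u2\Bigr)\Bigl(1-\frac u4\Bigr),$$

which gives $|w_a|\le\theta R$. $\square$

For $K\subset\mathbb R^d$ let $K_\eta\subset\mathbb C^d$ be the union of the open complex balls $B(y,\eta)$ with $y\in K$.

**PROPOSITION 4.** *Let $K\subset U_0$ be a compact neighborhood of $x^*$. There is $C_0\ge1$ such that, for all $t\ge C_0$ and $n\ge0$, the function $\Delta_{n,t}G$ extends holomorphically to $K_{1/(C_0t)}$ and satisfies there*

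$$\|\Delta_{n,t}G(x)\|\le\exp\{C_0t-(n+1)e^{-C_0t}\}.$$

PROOF. Since $G$ is analytic near the compact set $[0,1]\times K$, it has a bounded holomorphic extension to $I_\delta\times K_\delta$ for some $\delta>0$. By (2.3), after decreasing $\delta$, it also has one to $I_{13}\times B(x^*,\delta)$. The two extensions agree on the intersection by the identity theorem. Let $M$ bound both. We may assume that $\beta$ is holomorphic on $K_\delta$ with gradient bounded by $\Lambda\ge1$. Then $\Delta_{n,t}G$ is holomorphic on $K_\delta$.

Choose $b,L>0$ such that $\beta\le L$ on $K$ and $\beta\ge b$ on $K\setminus B(x^*,\delta/2)$. Let $t$ be so large that

$$\eta:=\frac1{5\Lambda t}\le\frac\delta2,\qquad tb-\frac15>\frac3\delta .$$

Given $x\in K_\eta$, take $y\in K$ with $\|x-y\|<\eta$, and put $a=t\beta(x)$. Then $|a-t\beta(y)|\le1/5$ and $t\beta(y)\in[0,Lt]$.

If $\|y-x^*\|<\delta/2$, then $G(\cdot,x)$ is holomorphic and bounded by $M$ on $I_{13}$. Otherwise $|a|\ge tb-1/5$, so $\delta>3/|a|$ and we use $I_\delta$. In both cases Proposition 3 applies with $A=Lt$ and gives

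$$\|\Delta_{n,t}G(x)\|\le2Me^{Lt}\exp\{-\tfrac12(n+1)e^{-Lt}\}.$$

The assertion follows for sufficiently large $C_0$. $\square$

PROOF of Theorem 1. (a) Formula (1.2) involves $f(x)$, $\beta(x)$ and the coefficients $\gamma_j+\kappa_r\alpha_j$ with $j\le r+1$. For $m=r+1$ we have $\kappa_r=m(m-3)/2$. By Proposition 1, $F_{r,t}$ therefore has rank $r$ and is analytic on $U$. Since $\alpha(1,x)=2\{f(x^*)-f(x)\}$, we have on $U_0$

$$E=-\tfrac12\bigl(\Delta_{r+1,t}\gamma+\kappa_r\Delta_{r+1,t}\alpha\bigr).\tag{2.4}$$

Proposition 2 gives $E=O(\|x-x^*\|^{r+2})$. Write $F=F_{r,t}$. From $F=\text{const}-\gamma/2+E$ we obtain

$$H_F=H_f(x^*)+H_E,\qquad N_F(x)-x^*=H_F(x)^{-1}Z(x),\tag{2.5}$$

where $Z(x)=H_E(x)(x-x^*)-\nabla E(x)$. As $E$ is analytic, $Z$ vanishes to order at least $r+1$ at $x^*$. This proves (a).

(b) Let $t\ge C_0$ and $\eta=1/(C_0t)$. By (2.4) and Proposition 4, $E$ is holomorphic on $K_\eta$ and bounded there by $r^2\exp(C_0t-re^{-C_0t})$. By Cauchy's inequalities, $|E|$, $\|\nabla E\|$, $\|H_E\|$ and $\|Z\|$ are bounded on $K_{\eta/2}$ by

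$$\varepsilon_0=C_1t^2r^2\exp(C_0t-re^{-C_0t}),$$

with $C_1$ independent of $r$ and $t$. Apply the Schwarz lemma to $Z$ on the complex lines through $x^*$ in $B(x^*,\eta/2)$. This gives

$$\|Z(x)\|\le\varepsilon_0\min\{1,\;2C_0t\|x-x^*\|\}^{r+1}\qquad(x\in K).\tag{2.6}$$

Let $\mu=\|H_f(x^*)^{-1}\|$, and let $K$ contain the closed real ball of radius $\rho_1$ about $x^*$. Choose $C\ge2C_0$ so large that $\max\{1,2\mu\}\varepsilon_0\le\varepsilon$ for all $t\ge C$, and that $1/(2C^2)\le\min\{\rho_1,1/(2\mu)\}$. The first assertion of (b) follows.

If $2Ct\varepsilon\le1$, then $\varepsilon\le1/(2C^2)$. Hence $H_F$ is negative definite on $K$, with $\|H_F^{-1}\|\le2\mu$. By (2.5) and (2.6), for $x\in K$,

$$\|N_F(x)-x^*\|\le\varepsilon\min\{1,\;Ct\|x-x^*\|\}^{r+1}\le\min\{\rho_1,\;\tfrac12\|x-x^*\|\}.$$

So the iterates stay in $K$ and converge. $\square$

PROOF of Theorem 2. Suppose that $N_{F[f]}(x)-x^*=o(\|x-x^*\|^{r+1})$ for every polynomial $f$ at each of its nondegenerate local maxima $x^*$. Note that such an $f$ satisfies (H) on a small ball about $x^*$.

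Let $g=F[f]$. If $P_j$ is the first nonzero homogeneous Taylor term of $g$ at $x^*$ of degree $j\ge3$, then

$$N_g(x)-x^*=(j-2)H_g(x^*)^{-1}\nabla P_j(x-x^*)+O(\|x-x^*\|^j).$$

Our supposition therefore implies

$$Dg(x^*)=0,\qquad D^jg(x^*)=0\quad(3\le j\le r+2).\tag{2.7}$$

Consider objectives $h(x_1)-\frac12(x_2^2+\dots+x_d^2)$ and restrict $g$ to the first axis. This yields a deformation of rank $r$ in one variable, with (2.7) and $g''(x^*)<0$. So we may take $d=1$.

For $Q(x)=c+\lambda x^2/2$ with $\lambda<0$, write

$$F[Q](x)=B(c,\lambda)+\tfrac12A(c,\lambda)x^2+O(x^{r+3}).$$

Here $A$ and $B$ are smooth and $A<0$. The linearization

$$\mathcal LP=\partial_\epsilon F[Q+\epsilon P]\big|_{\epsilon=0}=\sum_{i=0}^ra_i(x)P^{(i)}(x)$$

has smooth coefficients near $0$. Let $a_{i,l}$ be the coefficient of $x^l$ in the Taylor series of $a_i$, with $a_{i,l}=0$ for $l<0$. The coefficient of $x^{n+w}$ in $\mathcal Lx^n$ is

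$$p_w(n)=\sum_{i=0}^ra_{i,i+w}\,n(n-1)\cdots(n-i+1),$$

a polynomial in $n$ of degree at most $r$.

For $n\ge3$ the function $Q+\epsilon x^n$ has a nondegenerate maximum at $0$. By (2.7), the coefficients of $x$ and of $x^3,\dots,x^{r+2}$ in $\mathcal Lx^n$ vanish. We draw two conclusions.

First, $p_{-2}$ has the $r+1$ zeros $3,5,6,\dots,r+4$, so it vanishes identically. Since $\mathcal Lx^2=2\,\partial_\lambda F[Q]$, we have $p_{-2}(2)=2B_\lambda$. Thus

$$B_\lambda=0\quad\text{for all }(c,\lambda).\tag{2.8}$$

Second, $p_0$ vanishes at $3,\dots,r+2$, so it is a multiple of $\prod_{j=3}^{r+2}(j-n)$. Hence

$$p_0(0)=\frac{r+2}2\,p_0(1),\qquad p_0(1)=(r+1)\,p_0(2).\tag{2.9}$$

Now $p_0(0)=B_c$ and $p_0(2)=A_\lambda$. The derivative of $F[Q+\epsilon x]$ vanishes at $x=-\epsilon/\lambda$, and differentiating this identity at $\epsilon=0$ gives $p_0(1)=A/\lambda$.

By (2.8) and the first relation in (2.9), $A/\lambda$ is independent of $\lambda$. Thus $A_\lambda=A/\lambda$. The second relation then reads $A/\lambda=(r+1)A/\lambda$, which contradicts $A<0$. $\square$

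**REMARK 1.** At $Q=\lambda x^2/2$ the linearization of $\varphi$ is $P\mapsto xP'-x^2P''/2$. The linearization of $f\mapsto f_k$ therefore multiplies $x^n$ by

$$\prod_{j=1}^k\{1-\tfrac12c_j(n-1)(n-2)\},\qquad c_1=1.$$

This polynomial has degree $2k$, so the rank of $f_k$ is not less than $2k$. Its $j$-th factor removes the term of degree $j+2$ precisely when $c_j=2/\{j(j+1)\}$; the value printed in [10] is shifted by one index. With the corrected values the product is nonzero at $n=k+3$, so the order of $N_{f_k}$ does not exceed $k+2$ in general.

PROOF of Theorem 3. The first assertion follows from Proposition 1, since $Y_{r,t}$ involves only $\beta(x)$ and $\xi_0,\dots,\xi_{r-1}$.

Let $q_0\ge C_0$ be an integer and let $r\ge q_0$. For $q\ge q_0$ and $x\in K$, Proposition 4 gives

$$\|Y_{r,q}(x)-x^*\|\le\exp(C_0q-re^{-C_0q})\le\tau_{r,q}.$$

Since $\tau_{r,q}$ increases with $q$, the index $q_0$ satisfies (1.3). Hence $\hat q\le q_0$, and

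$$\|X_r(x)-x^*\|\le\|Y_{r,\hat q}(x)-Y_{r,q_0}(x)\|+\|Y_{r,q_0}(x)-x^*\|\le3\tau_{r,q_0}.$$

For large $r$ this is at most $\theta^r$, where $\theta=\exp(-e^{-q_0^2}/2)$.

Proposition 2 with $T=q_0$ also gives $\|X_r(x)-x^*\|\le(C\|x-x^*\|)^r$ for $\|x-x^*\|\le\rho_0$. Enlarging $C$ so that $C\rho_0\ge1$, we obtain the stated bound on all of $K$.

Finally, take $r_0$ so large that $\theta^{r_0}\le\rho_1$ and $C\theta^{r_0-1}\le1/2$, with $\rho_1$ as in the proof of Theorem 1. Then $X_r$ maps $K$ into itself and at least halves the distance to $x^*$. $\square$

**REMARK 2.** No sequence of one-point rules using $r$ derivatives has a one-step error that is smaller than geometric in $r$ for every $f$. To see this, take $U=(-1,2)$ and

$$f(z)=z-\frac{z^2}2+\sum_{n\ge3}\sigma_n\frac{z^n}{n\,10^n},\qquad\sigma_n=\pm1.$$

Then (H) holds, $U_0=U$, $|f''+1|<0.01$ and $|x^*-1|<0.01$. Suppose that two sign sequences first differ at $n=r+1$, where $r\ge2$. The two first derivatives then differ by at least $10^{-r-1}(0.99)^r$ on $[0.99,1.01]$, so the maximizers differ by more than $2\cdot100^{-r}$.

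The output of the $r$-th rule at $z=0$ depends only on $\sigma_3,\dots,\sigma_r$. One choice of $\sigma_{r+1}$ therefore puts it at distance at least $100^{-r}$ from $x^*$, whatever the later signs are. Choosing the signs successively produces a single $f$ for which this holds for all $r\ge2$.

## 3. A numerical example

With $v=-H_f^{-1}\nabla f$ and $u=D^3f[v,v,\cdot\,]$, the first deformation beyond the Rao statistic is

$$F_{3,0}=-2f-\tfrac32\beta-\tfrac13D^3f[v,v,v]+\tfrac18\,{}^tuH_f^{-1}u.$$

It has order $4$ and needs three derivatives, whereas $f_2$ needs four for that order.

Take one Poisson observation equal to $1$, with the logarithm $x$ of the mean as parameter. Then $f(x)=x-e^x$ and $x^*=0$. We find $F_{2,0}=1-\cosh x$ and

$$F_{3,0}=-2x+\tfrac92+\tfrac1{24}e^x-\tfrac{13}4e^{-x}+\tfrac56e^{-2x}-\tfrac18e^{-3x}=2-\tfrac12x^2+\tfrac7{120}x^5+\cdots.$$

**Table.** Newton iterates from $x_0=0.5$.

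| $p$ | $f$ | $F_{2,0}=f_1$ | $F_{3,0}$ |
|---|---|---|---|
| 1 | $1.1\times10^{-1}$ | $3.8\times10^{-2}$ | $-2.8\times10^{-2}$ |
| 2 | $5.5\times10^{-3}$ | $1.8\times10^{-5}$ | $-5.6\times10^{-7}$ |
| 3 | $1.5\times10^{-5}$ | $2.0\times10^{-15}$ | $-8.4\times10^{-26}$ |

The example also shows why the summation is needed. Here $\xi(s,x)=x+\log(1+sv)$ with $v=e^{-x}-1$. For $x<-\log2$ we have $v>1$, so the Chebyshev–Schröder points $Y_{r,0}(x)$ are unbounded as $r\to\infty$. On the other hand $U_0=\mathbb R$, so Theorems 1(b) and 3 apply on every bounded interval.

## 4. Discussion

The weight $\kappa_r$ of the likelihood ratio statistic is forced. Suppose that a deformation of rank $r$ preserves the Hessian at $x^*$ and has order $r+1$. In the notation of the proof of Theorem 2 we then have $p_0(1)=p_0(2)=1$ and $p_0(3)=\dots=p_0(r+1)=0$. These $r+1$ values determine $p_0$ and give $B_c=p_0(0)=-\kappa_r$. Thus the optimal order is compatible with the normalization $F(x^*)=0$ only for $r=2$, the case of the Rao statistic.

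The set $U_0$ cannot be replaced by $U$ under (H) alone, even for convex $U$. Let

$$f(y,z)=-(y^2-1)^2-(y^2+3)z^2.$$

On the two segments from $(0,2)$ to $(\pm1,0)$ we have $f_{yy}\le-4/5$, $f_{zz}\le-6$ and $|f_{yz}|\le2$. Hence (H) holds on a thin convex neighborhood of either segment. The two problems have the same germ at $(0,2)$, but their Wald functions $8\{(y\mp1)^2+z^2\}$ differ by a nonconstant function. No sequence of deformations can converge to the Wald function in both. In particular, the limit announced in [10] requires an additional hypothesis. We have not decided whether the original $f_k$ converge on some fixed neighborhood of $x^*$.

Our global statements concern analytic $f$, exact arithmetic, and orders $r$ that are large depending on $f$ and $K$. The required order may be very large, as the ill-conditioning of analytic continuation suggests [14]. Regularized Taylor methods need less smoothness and converge globally at a fixed order. Theorems 1(b) and 3 show that, for analytic objectives with compact superlevel sets, raising the order of an explicit formula is enough to reach any prescribed compact set of starting points. For the statistical background we refer to [5].
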